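# The Minimax Regret of a Gang of Adversarial Bandits with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the gang of adversarial bandits of Herbster, Pasteris, Vitale and Pontil, a learner serves one of $K$ actions to each of $T$ arriving users of an $N$-user network. It competes with every assignment of actions to users whose dispersion over the network is at most $\Psi$. Their regret bound is $\mathcal O(\sqrt{\Psi KT\ln(KN/\Psi)})$. We show that the logarithm need not multiply $K$. Against an oblivious adversary, with $\Psi$ and $T$ known, we obtain on every network an expected regret of

$$\mathcal O\Big(\sqrt{\Lambda\,\Psi\,\big(K+\ln^{152}(NT)\big)\,T}\Big),\qquad \Lambda=\log_2\big(2+\log_K\min\{N,T\}\big).$$

For $K\ge\ln^{152}(NT)$ this determines the minimax regret up to the doubly logarithmic factor $\sqrt\Lambda$. If $K$ is also at least a fixed power of $\min\{N,T\}$, the minimax regret is $\Theta(\min\{T,\sqrt{\Psi KT}\})$ on every network. Some condition on $K$ is necessary, since this rate is unattainable on a long path with few actions.

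## 1 Introduction

A recommender that serves a social network has two things to learn: which groups of users share a good action, and what each group's action is. If the $\Psi$ groups were known, one bandit algorithm per group would give regret of order $\sqrt{\Psi KT}$. The GABA algorithms of Herbster et al. [1] do not know the groups. They describe each group with about $\ln N$ bits and learn every bit at the bandit price of $K$. Their bounds therefore contain the product $K\ln N$.

We ask how much of this product is necessary. Neither factor can be dropped alone. The factor $K$ is needed for a single user, and $\ln N$ is needed on a path with two actions. For general classes of policies the product itself is needed [5]. A gang has one special feature, however: all the bits that locate a group concern the same action. We use this to separate the search for the action from the search for the group.

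**Contributions.** We construct a learner whose regret is within a factor $\mathcal O(\sqrt\Lambda)$ of the known-groups rate once $K\ge\ln^{152}(NT)$. That rate is a lower bound on every network, so this shows how far the bounds of [1] can be improved in that range. The result is asymptotic. We have not optimized the exponent 152, and we claim no improvement for smaller $K$. The learner runs in polynomial time and does not match the speed of GABA.

**Outline of Main Results.** We use the model of [1]. Learner knows a connected weighted graph $\mathcal G$ on the users $[N]$. Nature fixes users $u_t\in[N]$ and losses $\ell_t\in[0,1]^K$ for all $t\in[T]$ in advance. On trial $t$, Learner sees $u_t$, selects $a_t\in[K]$ and observes only $\ell_{t,a_t}$. The regret to $y:[N]\to[K]$ is

$$R(y):=\mathbb E\sum_{t\in[T]}\big(\ell_{t,a_t}-\ell_{t,y(u_t)}\big).$$

The dispersion $\Psi(y)\ge1$ is recalled in Section 2.1. For $\Psi\in[N]$, let $R^*$ be the infimum over learners of the supremum of $R(y)$ over Nature's choices and over $y$ with $\Psi(y)\le\Psi$.

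**Theorem 1.** *There is an absolute constant $C$ such that, for all $N,K,T\ge2$, every graph $\mathcal G$ and every $\Psi\in[N]$, a learner given these inputs guarantees*

$$R(y)\le C\sqrt{\Lambda\,\Psi\,\big(K+\ln^{152}(NT)\big)\,T}$$

*for all $y$ with $\Psi(y)\le\Psi$, where $\Lambda:=\log_2(2+\log_K\min\{N,T\})$.*

We compare this with two lower bounds, which follow from the standard constructions of [2] and [14].

**Proposition 2.** *On every graph, $R^*\ge\frac1{40}\min\{T,\sqrt{\Psi KT}\}$. On a path with $\Psi\ge2$, also $R^*\ge\frac14\sqrt{dT}$, where $k:=\lfloor\Psi/2\rfloor$ and $d:=\min\{T,k\lfloor\log_2(N/k)\rfloor\}$.*

**Corollary 3.** *Fix $\delta>0$. If $K\ge\ln^{152}(NT)$ and $K\ge\min\{N,T\}^\delta$, then on every graph*

$$R^*\in\Theta\big(\min\{T,\sqrt{\Psi KT}\}\big),$$

*with constants that depend only on $\delta$.*

The second bound of Proposition 2 shows that this rate fails on a path when $\Psi\ge2$, $K=o(\ln(N/\Psi))$ and $T$ is large.

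**Related Work.** The closest upper bounds are those of [1] and of Pasteris et al. [3]. Applying Corollary 5.1 of [3] to intervals of the line in Section 2.1 gives $\mathcal O(\sqrt{\Psi KT\ln N})$. That paper also gives a lower bound without the logarithm and leaves the gap between them.

For an arbitrary class of $M$ experts, Kale [4] obtains $\mathcal O(\sqrt{KT\ln(M/K)})$. Chase, Ito and Mehalel [5] show that this is tight against adaptive adversaries. Seldin and Lugosi [6] prove $\Omega(\sqrt{KT\log_KM})$ against oblivious ones. Theorem 1 therefore cannot follow from counting the comparators.

Switching bandits are the case of a path visited in order. There Zhang [7] obtains $\mathcal O(\sqrt{(S+1)KT}\log^4T)$ without knowing the number $S$ of switches. We borrow from that paper the division into main and challenge trials, and the use of accumulated credit to pay for a more expensive learner.

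Our other tools also have precedents:

- Zheng et al. [8] separate $K$ from the number of switches using one biased two-action learner per action.
- Small random pools of experts appear in memory-bounded prediction [9].
- Section 3.1 combines specialists [10, 1] with an update in the style of implicit exploration [11].
- Splitting a region when it fills is standard in contextual bandits [12].
- Lemma 7 is the counting argument behind the ballot theorem [13].

**Notation.** We write $[n]:=\{1,\dots,n\}$ and use $[\![\cdot]\!]$ for indicators. Let $h:=\lceil\log_2(NT)\rceil$, and let $P$ be the largest power of two with $P^{152}\le K$. The algorithm has one parameter, $r$. Except in Section 4.3 and Appendix B, we assume

$$N,K,r\text{ are powers of two},\qquad P\ge100h,\qquad 2^{11}K\le r\le T.\tag{1}$$

## 2 From a Network to Districts

### 2.1 Dispersion and the Line

Let $\omega_{u,v}$ be the edge weights and $\mathrm{res}(u,v)$ the effective resistances of $\mathcal G$. Following [1], define

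$$\Phi(z):=\sum_{u<v}\omega_{u,v}\,\mathrm{res}(u,v)[\![z(u)\ne z(v)]\!],\qquad \Psi(y):=1+\min_z\Big(\Phi(z)+\sum_u[\![z(u)\ne y(u)]\!]\Big).$$

Draw a spanning tree with probability proportional to the product of its weights, and number the users in depth-first order. The *segments* of $y$ are the maximal intervals of users on which it is constant.

**Lemma 4** ([1, Lemma 2]). *The expected number of segments of $y$ is at most $2\Psi(y)+1$.*

This is our only use of the graph. We place a perfect binary tree over the ordered users and identify each vertex with the interval of users below it.

### 2.2 Cells and Districts

The *$n$-partition* of a sequence of trials is built online. Begin with one empty *cell* at the root. Put each trial in the current cell whose vertex contains its user. When a cell holds $n$ trials, replace it by two empty cells at the children of its vertex. At a leaf, replace it by one empty cell at the same leaf.

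**Lemma 5.** *Fix a vertex $v$ and list the trials whose user lies in $v$. Those placed in cells at proper ancestors of $v$ come first, and there are at most $hn$ of them. The first $s$ trials of the list meet at most $1+2s/n$ cells at or below $v$.*

Let $m:=r^2/K$. The cells of the $m$-partition of all trials are called *districts*. There are at most $1+2T/m$ nonempty districts, and each runs its own copy of the algorithm.

Within a district, a *rectangle* is a product of an interval of users and an interval of times. We identify it with the district's trials that it contains.

## 3 Specialists and Scouts

### 3.1 Predicting with Specialists on Rectangles

Suppose there are at most $K+1$ experts. Before trial $t$, some $k_t\ge1$ of them are declared *available*, and each recommends a distribution over actions. We keep one specialist $(Q,e)$ for each rectangle $Q$ and expert $e$, with equal initial weights summing to one. This specialist is *awake* if $t\in Q$ and $e$ is available.

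Let $\rho_t(e)$ be the fraction of the awake weight that belongs to $e$, and let $q_t$ be the resulting mixture of recommendations. With conditional probability $1/4$ the subroutine is *used*, in which case it does the following.

1. Draw $e\sim\rho_t$, play its recommendation and observe the loss $\ell$.
2. Multiply the weights of the awake specialists of $e$ by $\rho_t(e)/(\rho_t(e)+\eta\ell)$, where $\eta>0$ is the learning rate.
3. Rescale all awake weights to their previous total.

**Lemma 6.** *Let $\ell_t(e)$ be the expected loss of $e$'s recommendation. For each specialist $(Q,e)$, with probability at least $1-\exp(-P)$,*

$$\sum_{t:\,(Q,e)\text{ awake}}\big(q_t\cdot\ell_t-\ell_t(e)-\eta k_t\big)\le 8P/\eta .$$

### 3.2 Scouts

A *scout* tests one action $a$ against a baseline distribution $q_t$. The *advantage* of $a$ is

$$g_t(a):=q_t\cdot\ell_t-\ell_{t,a},\qquad g(a;E):=\sum_{t\in E}g_t(a).$$

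A scout has a *domain* of trials, a start probability $p$, a *rent* $\lambda\le1/2$, an integer *target*, and a *capital* that starts at zero.

On each trial of its domain, a running scout tosses a coin with heads probability $p$. It *requests* the trial if the coin shows heads or its capital is positive. A request is served with probability $\sigma$, a value common to all scouts.

A served scout plays either $a$ or a draw from $q_t$, each with probability $1/2$, and observes the loss $\ell$. It then draws a *signal* $Z\in\{-1,1\}$. The signal has mean $\frac12-\ell-\lambda$ in the first case and $\ell-\frac12-\lambda$ in the second. An unserved request has signal $Z=0$. Given a request, therefore,

$$\mathbb P[Z\ne0]=\sigma,\qquad \mathbb E[Z]=\sigma\big(g_t(a)/2-\lambda\big).\tag{2}$$

The scout adds $Z$ to its capital. When the capital reaches the target, the scout *succeeds* and stops.

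Each start loses at most one unit of capital. The next lemma counts the starts that never lose. For $z_1,\dots,z_n\in\{-1,0,1\}$, call $i$ a *ladder index* if $z_i+\dots+z_k\ge1$ for all $i\le k\le n$. Its *height* is $z_i+\dots+z_n$.

**Lemma 7.** *Let $x\ge0$ be the largest suffix sum of the sequence, allowing the empty suffix. There are exactly $x$ ladder indices, and their heights are $1,\dots,x$.*

## 4 The Algorithm

### 4.1 Overview

Each district runs the subroutine of Section 3.1 on a small set of actions. We call this copy the *incumbent*. Since the set is small, the incumbent can afford a large learning rate, and its logarithmic costs are of lower order.

Scouts look for the actions that the incumbent is missing. They cost $1/r$ per action and trial at each of $\mathcal O(\Lambda)$ scales. They *nominate* an action after it has gained an expected advantage of $\mathcal O(r)$ on an unknown interval of users.

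Too many actions might look good at once, and their scouts would then compete for trials. Two random pools of actions deal with this. The first belongs to the incumbent and ensures that few actions beat it on any one rectangle. Many good actions must then be good on many disjoint rectangles. A *challenger* holding the second pool collects these gains, and its profit pays for giving the incumbent all $K$ actions.

### 4.2 Definition

We use the following quantities.

| Quantity | Value | Role |
|---|---|---|
| $\beta$ | $r/K$ | unit of capital, so that $m=r\beta$ |
| $\sigma$ | $P^{17}/K$ | probability that a request is served |
| $W$ | $1/(4\sigma)$ | limit on simultaneous requests |
| $F$ | $K/P^{50}$ | limit on nominations |
| $\eta$ | $P^{25}/r$ | learning rate |
| $H$ | $P^{25}r=\eta Km$ | price of admitting all actions |
| $\lambda_0,\ \lambda_1$ | $2^{10}/\beta,\ P^6/\beta$ | rents |
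| $\zeta,\ D$ | $r/P^3,\ r/P^{24}$ | error tolerances |

**Scales.** Let $x_0:=1$, $x_1:=P^{-9}$ and $x_{j+1}:=x_j^2$ for $j\ge1$. Let $J\le h$ be the least $j\ge1$ with $x_j\le1/N$. Put $s_j:=x_jm$ for $j\le J$, and $s_{J+1}:=0$.

Scale $j\le J$ is *live* if $s_j>\zeta$. For live $j<J$, the *$j$-cells* are the cells of the $(s_{j+1}/P)$-partition of the district's trials. A *$J$-cell* consists of all the district's trials of one user, and its vertex is that user's leaf.

**Scouts.** Every action has the following scouts, where $j\ge1$ ranges over live scales and $v$ over vertices.

| Kind | Domain | $p$ | Rent | Target |
|---|---|---|---|---|
| coarse | a $0$-cell | $1/(\sigma r)$ | $\lambda_0$ | $P\beta$ |
| fine | a $j$-cell | $1/(\sigma r)$ | $\lambda_1$ | $P^5s_j/r$ |
| verifier $(j,v)$ | the district's first $s_j$ trials with user in $v$ | $P^4/(\sigma r)$ | $\lambda_1$ | $P\beta$ |

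Coarse and fine scouts run from the outset. A verifier runs only after it is *licensed*. A successful fine scout of scale $j$ licenses its action's verifiers $(j,v)$ for all $v$ at or above its cell's vertex. A successful coarse scout or verifier nominates its action, and all scouts of that action then stop.

By (1), all cell sizes and targets are positive integers and all start probabilities are at most one. Also $\lambda_0\le1/2$. If scale 1 is live then $\beta\ge2P^6$, so $\lambda_1\le1/2$.

**Initialization.** A district begins *closed*, with *credit* zero. It *inherits* the actions nominated in the districts at proper ancestors of its vertex, all of which have finished. It draws two independent pools $\mathcal A$ and $\mathcal B$, each consisting of $P^{102}$ uniform samples from $[K]$.

**Trial $t$ of the district.**

1. If the district is closed and its credit is at least $H$, *open* it. If it is still closed, collect the requests. If there are more than $W$ of them, or $F$ actions have been nominated in this district, open it and call this a *breakdown*. Opening is permanent, and it stops the scouts and the challenger.

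2. The incumbent's experts are the actions. In a closed district, the available ones are those in $\mathcal A$ and those inherited or nominated. In an open district all are available. The incumbent's distribution $q_t$ is the baseline of every scout.

3. The challenger is a second copy of the subroutine. Its experts are the actions in $\mathcal B$ and one expert that recommends $q_t$. Call its distribution $q'_t$.

4. Choose one of these mutually exclusive options:
   - use the incumbent, with probability $1/4$;
   - if closed, use the challenger, with probability $1/4$;
   - if closed, serve a given request, with probability $\sigma$ for each;
   - otherwise play a draw from $q_t$ and update nothing.

5. If the district is closed, add the observed loss to the credit when the incumbent was used, and subtract it when the challenger was used.

**Theorem 8.** *Under (1), for every $y:[N]\to[K]$,*

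$$R(y)\le 18\,r\,\Psi(y)+(\Lambda+2100)\,KT/r .$$

### 4.3 Parameter Tuning

We now deduce Theorem 1. Append unused users to the line until their number is a power of two. Duplicate actions until $K$ is the least power of two that is at least its original value and at least $(200h)^{152}$. Then $P\ge100h$, and $\Lambda$ has grown by at most a constant factor.

Take $r$ to be the least power of two that is at least $2^{11}\sqrt{\Lambda KT/\Psi}$. If $T<\Psi K$ or $r>T$, the bound $R(y)\le T$ suffices. Otherwise (1) holds, and Theorem 8 gives $R(y)\in\mathcal O(\sqrt{\Lambda\Psi KT})$ for the enlarged $K$. This proves Theorem 1. Corollary 3 follows from it, Proposition 2 and $R^*\le T$.

## 5 Conclusion

Under the conditions of Corollary 3, not knowing which users share an action costs only a constant factor in regret, on every network. Two gaps remain. We do not know whether $\Lambda$ can be removed for all $K\ge\ln^{152}(NT)$. We also do not know whether the term added to $K$ can be lowered to $\ln(N/\Psi)$, which would match Proposition 2 on paths.

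# Technical Appendices

## A Synopsis

Appendix B proves the lower bounds. Appendix C fixes conventions and defines a coupling under which the scouts of a few actions do not affect their own baseline. Appendix D states the lemmas about a single district. Appendix E proves Lemmas 5–7 and 9–14 in order, and then Theorem 8.

## B Proof of Proposition 2

Both constructions are randomized independently of Learner, so averaging yields a deterministic choice for Nature. Unused trials have zero losses.

*Every graph.* Let $\Psi':=\min\{\Psi,T\}$. Any labelling of $\Psi'$ fixed users extends to a function with $\Psi(y)\le\Psi'$: give all other users the label of the first, and take $z$ constant in the definition of dispersion.

By [2, Theorem 5.1], for each $n$ there is a distribution over losses that forces expected regret at least $\frac1{20}\min\{n,\sqrt{Kn}\}$ to the best action in $n$ trials. Present each of the $\Psi'$ users for $n=\lfloor T/\Psi'\rfloor\ge T/(2\Psi')$ trials, with independent copies of this distribution. Summing gives the first bound.

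*The path.* Divide the path into $k$ blocks of at least $\lfloor N/k\rfloor$ users. Consider the functions that equal 1 on a prefix of each block and 2 on the rest of it. They have $\Phi(y)\le2k-1$, so $\Psi(y)\le\Psi$.

Run binary searches in the blocks, for $d$ steps in total. In each step, present the middle user for $n=\lfloor T/d\rfloor$ trials. The losses of actions 1 and 2 are complementary fair bits, and all other losses are 1. Move right if action 1 did better, and left otherwise.

One of our functions selects the better action in every step. Learner's expected loss in a step is at least $n/2$. By Khintchine's inequality, the better action has expected loss at most $n/2-\sqrt{n/8}$. The total regret is at least $d\sqrt{n/8}\ge\sqrt{dT}/4$. ∎

## C Conventions

Until Section E.10 we fix the order of the users, one district and its inherited actions. All cells and domains are then deterministic. Each action has at most

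$$1+J+J(h+1)\le4h^2\le P^2/2500\tag{3}$$

scouts whose domain contains a given trial. While the district is closed, both the incumbent and the challenger have at most $P^{102}+(h+1)F\le K/P^{49}$ available experts.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $(NT)^{-100}$. We have $\exp(-P)\le(NT)^{-144}$, and our union bounds involve at most $(NT)^{10}$ events of probability at most $\exp(-P)$.

Since $8P/\eta=8D$ and $\eta mK/P^{49}=D$, Lemma 6 gives the following w.h.p.

> **(R)** On every rectangle of closed trials, the incumbent has regret at most $9D$ to each action of $\mathcal A$, and the challenger has regret at most $9D$ to each of its experts.

These regrets are measured with $q_t\cdot\ell_t$ and $q'_t\cdot\ell_t$. Azuma's inequality and $\sqrt{2mP}\le D$ give the following w.h.p.

> **(C)** After every closed trial $t$, the credit is within $D$ of $\frac14\sum_{s\le t}(q_s-q'_s)\cdot\ell_s$.

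Here and below, sums range over the district's trials.

**Shadow runs.** Fix a set $S$ of at most $P$ actions, and toss all scouts' coins in advance. Realize step 4 with a uniform $U_t\in[0,1)$ as follows.

- The incumbent owns $[0,\frac14)$ and the challenger owns $[\frac14,\frac12)$.
- Requests from actions outside $S$ receive disjoint subintervals of $[\frac12,\frac34)$, each of length $\sigma$.
- Each scout of $S$ whose domain contains $t$ owns a fixed subinterval of $[\frac34,1)$ of length $\sigma$, which it uses if it requests. These can be disjoint because $P^3\sigma\le1/4$.

This does not change the law of the algorithm.

The *shadow run* uses the same randomness, but the district ignores all requests and nominations from $S$. For each scout $\tau$ of $S$ and every $t$ in its domain, let $Z_\tau(t)$ be the signal that a request would produce from $U_t$ and the shadow baseline. The scouts of $S$ follow their usual rules with these signals, except that they ignore the opening of the district.

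The *shadow data* are the baselines, the opening time and all the $Z_\tau(t)$. The construction has three properties.

- **(S1)** The shadow data are independent of the coins of the scouts of $S$. This uses the obliviousness of Nature.
- **(S2)** Given the past and $q_t$, each $Z_\tau(t)$ satisfies (2). At most one of them is nonzero on any trial.
- **(S3)** Until the real run breaks down or nominates an action of $S$, the two runs have the same baselines and open together. While they are closed, the scouts of $S$ have the same states in both.

A *window* is a set of consecutive trials of a scout's domain. Each window is a rectangle whose user interval is a vertex.

Freedman's inequality [15] states that a martingale with increments at most $b$ and predictable variance at most $V$ exceeds $\sqrt{2Vz}+2bz/3$ with probability at most $e^{-z}$. Take $S=\{a\}$. By (S2), w.h.p. the following holds in the shadow run for every scout $\tau$ of $a$ and each of its windows $w$:

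$$\Big|\sum_{t\in w}Z_\tau(t)-\sigma\big(g(a;w)/2-\lambda_\tau|w|\big)\Big|\le\sqrt{2\sigma|w|P}+2P.\tag{4}$$

## D Analysis of a District

Let $n$ be the number of trials in the district and $L$ the number of live scales. We first bound the cost of the scouts.

**Lemma 9.** *The expected sum of all signals received by the scouts is at least $-LKn/r$.*

An action $a$ is *loud after $t$* if $g(a;v\times E)>PD$ for some vertex $v$ and time interval $E\subseteq[t]$. Otherwise it is *quiet after $t$*. The next two lemmas show that quiet actions do not cause a breakdown.

**Lemma 10.** *W.h.p., every action nominated on a trial $t$ is loud after $t$.*

**Lemma 11.** *W.h.p., on every trial $t$, fewer than $W/2$ requests come from actions that are quiet after $t-1$.*

Many loud actions generate enough credit to open the district, and this gives the following.

**Lemma 12.** *W.h.p. there is no breakdown.*

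We next bound the advantage that an action gains before it is admitted. Let $\nu_a$ be the trial on which $a$ is nominated, or the last closed trial if it never is.

**Lemma 13.** *For every action $a$ and every interval $I$ of users with $n_I$ trials in the district,*

$$\mathbb E\,g(a;I\times[\nu_a])\le2r\,\mathbb P[a\text{ is nominated}]+2\lambda_0n_I+r/P+2 .$$

For a segment $I$ of $y$, let $\pi_I$ be the probability that its action is nominated in the district without having been inherited.

**Lemma 14.** *The expected regret to $y$ on the district is at most*

$$(L+2^{11})Kn/r+\sum_I\big(2r\pi_I+2r/P\big),$$

*where $I$ ranges over the segments that meet the district's vertex.*

## E Proofs

### E.1 Proof of Lemma 5

Each proper ancestor of $v$ is internal, so it carries at most one cell. There are at most $h$ such cells, and they all fill before a cell appears at $v$. Among the first $s$ trials of the list, at most $s/n$ cells at or below $v$ fill. Each of them creates at most two new cells. ∎

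### E.2 Proof of Lemma 6

Let $w_t$ be the weight of $(Q,e)$, and consider a trial on which it is awake and the subroutine is used. If expert $f$ is drawn and loss $\ell$ is observed, the awake weight is multiplied, before rescaling, by

$$c:=1-\frac{\rho_t(f)\,\eta\ell}{\rho_t(f)+\eta\ell}\le\min\Big\{1,\ 1-\eta\ell+\frac{\eta^2}{\rho_t(f)}\Big\}.$$

Hence

$$\frac{w_t}{w_{t+1}}=c\Big(1+[\![f=e]\!]\frac{\eta\ell}{\rho_t(e)}\Big)\le1-\eta\ell+\frac{\eta^2}{\rho_t(f)}+[\![f=e]\!]\frac{\eta\ell}{\rho_t(e)} .$$

Let $\gamma_t$ be the summand in the lemma, and set it to zero when the specialist sleeps. The right side above has mean $1-\eta\gamma_t$. Since the subroutine is used with probability $1/4$, the conditional mean of $w_t/w_{t+1}$ is at most $\exp(-\eta\gamma_t/4)$.

Therefore $(w_1/w_{t+1})\exp(\frac\eta4\sum_{s\le t}\gamma_s)$ is a supermartingale. We have $w_{t+1}\le1$ and $1/w_1\le(NT)^2(K+1)\le\exp(P)$. So $\mathbb E\exp(\frac\eta4\sum_t\gamma_t)\le\exp(P)$, and Markov's inequality finishes the proof. ∎

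### E.3 Proof of Lemma 7

Let $S_k:=z_1+\dots+z_k$, with $S_0=0$. Index $i$ is a ladder index exactly when $S_k>S_{i-1}$ for all $k\ge i$. The steps have size at most one, so this says that $i-1$ is the last visit to a level below $S_n$. The levels below $S_n$ that are visited are $S_n-x,\dots,S_n-1$. ∎

### E.4 Proof of Lemma 9

A scout's signals sum to its final capital minus the number of signals $-1$ that it receives at capital zero. On any trial of its domain on which it runs, such a signal has conditional probability at most $p\sigma$.

For each action, each trial lies in the domains of $L$ coarse or fine scouts, and these have $p\sigma=1/r$. Together they lose at most $LKn/r$ in expectation.

A verifier of scale $j$ loses at most $P^4s_j/r$ in expectation once it is licensed. A successful fine scout licenses at most $h+1\le P$ verifiers and ends with capital $P^5s_j/r$, which covers their losses. All other final capitals are nonnegative. ∎

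### E.5 Proof of Lemma 10

Take $S=\{a\}$ and assume (4). By (S3), the two runs agree up to the nomination of $a$. The nominating scout's signals sum to $P\beta$ on the window $w$ that begins when its capital last left zero.

Suppose $a$ is quiet after that trial. Since $\sigma PD=\beta/P^6$ and $\lambda_\tau\ge\lambda_0$, (4) gives

$$P\beta\le\beta+\big(\sqrt{2\sigma|w|P}-\lambda_0\sigma|w|\big)+2P\le\beta+\frac{P}{2\lambda_0}+2P .$$

The right side is less than $P\beta$, because $\lambda_0=2^{10}/\beta$, $\beta\ge2^{11}$ and $P\ge100$. This is a contradiction. Take a union bound over $a$. ∎

### E.6 Proof of Lemma 11

Fix $t$ and distinct scouts $\tau_1,\dots,\tau_P$ whose domains contain $t$. Write $a^{(i)},p^{(i)},\lambda^{(i)}$ for their actions, start probabilities and rents, and let $S$ be the set of these actions. Let $\mathcal E$ be the event that all these scouts request $t$ and all actions of $S$ are quiet after $t-1$. We claim that

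$$\mathbb P[\mathcal E]\le\prod_i 10\,p^{(i)}/\lambda^{(i)}.\tag{5}$$

*Reduction to the shadow run.* On $\mathcal E$ there has been no breakdown and no nomination from $S$ before $t$. By (S3), $\mathcal E$ then also occurs in the shadow run.

Let $X_i$ be the largest suffix sum of the signals $Z_{\tau_i}$ before $t$. A request by $\tau_i$ needs heads either on $t$ or at a ladder index of these signals. By Lemma 7 and (S1), given the shadow data, all the scouts request with probability at most $\prod_ip^{(i)}(1+X_i)$.

Let $Y_i$ be the largest suffix sum, before $t$, of the centered signals $Z_{\tau_i}(s)-\sigma g_s(a^{(i)})/2$. Put $\theta_i:=\lambda^{(i)}/4$. If $a^{(i)}$ is quiet, then $X_i\le Y_i+\sigma PD/2$. We have $\sigma PD=1/\lambda_1\le1/\lambda^{(i)}$ and $\lambda^{(i)}\le1/2$, so

$$1+X_i\le\frac{1+4\theta_iY_i}{\lambda^{(i)}}\le\frac5{\lambda^{(i)}}\cosh(\theta_iY_i).$$

For (5) it is thus enough to show that $\mathbb E\prod_i\cosh(\theta_iY_i)\le2^P$.

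*The product moment.* We show by induction over the trials that $\mathbb E\prod_{i\in V}\cosh(\theta_iY_i)\le2^{|V|}$ for all $V\subseteq[P]$. Initially every $Y_i$ is zero.

On a trial $s$ in the domain of $\tau_i$, the variable $Y_i$ becomes the positive part of $Y_i+Z_{\tau_i}(s)-\sigma g_s(a^{(i)})/2$. Taking the positive part does not increase the hyperbolic cosine.

Fix signs $\epsilon_i\in\{-1,1\}$, and let $i$ range over the members of $V$ whose domain contains $s$. By (S2) and $e^z\le1+z+z^2$ for $|z|\le1$, the conditional expectation satisfies

$$\mathbb E\,e^{\sum_i\epsilon_i\theta_iZ_{\tau_i}(s)}=1+\sum_i\mathbb E\big[e^{\epsilon_i\theta_iZ_{\tau_i}(s)}-1\big]\le\prod_i\exp\big(\epsilon_i\theta_i\,\mathbb EZ_{\tau_i}(s)+\sigma\theta_i^2\big).$$

Expand each hyperbolic cosine into two exponentials and apply this to each term. With $\alpha_i:=\sigma\theta_i^2\le1/64$, the conditional mean of the product of the updated factors is at most

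$$\prod_ie^{\alpha_i}\cosh(\theta_iY_i-4\alpha_i).$$

For $z\ge0$ we have $\sinh z\ge\cosh z-1$. So for $0\le\alpha\le1/64$,

$$e^\alpha\cosh(z-4\alpha)\le e^{-3\alpha}\cosh z+e^\alpha\sinh4\alpha\le e^{-3\alpha}\cosh z+2(1-e^{-3\alpha}).$$

Each factor is thus bounded by a fixed convex combination of its old value and 2. Multiplying out and applying the inductive hypothesis to the subsets of $V$ completes the induction. This proves (5).

*Summing over scouts.* By (3), the sum of $10p/\lambda$ over all scouts whose domain contains $t$ is at most

$$K\Big(\frac{10}{\sigma r\lambda_0}+\frac{P^2}{2500}\cdot\frac{10P^4}{\sigma r\lambda_1}\Big)=\frac1\sigma\Big(\frac{10}{1024}+\frac{10}{2500}\Big)\le\frac W{16}.$$

By (5), the $P$-th factorial moment of the number of requests from quiet actions is at most $(W/16)^P$. Since $P\le W/4$, that number reaches $W/2$ with probability at most $(W/16)^P/(W/4)^P=4^{-P}$. Take a union bound over $t$. ∎

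### E.7 Proof of Lemma 12

Let $t^*$ be the first trial after which at least $F$ actions are loud. We first show that w.h.p., if $t^*$ exists and is a closed trial, then the credit after $t^*$ is at least $H$. Assume (R) and (C), and put $\kappa:=K/P^{101}$.

*Few actions are good on one rectangle.* For each rectangle, fix $\kappa$ actions of least total loss on it. The pool $\mathcal A$ misses them with probability at most $\exp(-P)$, so w.h.p. it meets this set for every rectangle. By (R), an action with advantage above $9D$ on a rectangle of closed trials has smaller loss there than every member of $\mathcal A$. Hence each such rectangle has fewer than $\kappa$ such actions.

*There are many disjoint rectangles.* A time interval is a disjoint union of at most $2h$ dyadic intervals. So each action that is loud after $t^*$ can be assigned a rectangle $v\times E$, with $E\subseteq[t^*]$ dyadic, on which its advantage is at least $PD/(2h)\ge50D$.

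There are at most $(h+1)^2\le P^2/2$ shapes $(|v|,|E|)$. Some shape is therefore assigned to at least $2F/P^2=2\kappa P^{49}$ actions. Distinct rectangles of one shape are disjoint.

Collect the rectangles of this shape greedily into groups, ending each group as soon as it has $\kappa$ assigned actions. Each group uses fewer than $2\kappa$ actions, so we obtain $M:=P^{49}$ complete groups.

*The second pool meets every group.* Consider the run in which the credit never opens the district. There, the incumbent and the scouts are independent of $\mathcal B$. It agrees with the real run on all closed trials of the latter. We may thus choose the groups, whenever they exist, as a function of the baselines of this run. Then $\mathcal B$ misses the actions of a given group with probability at most $\exp(-P)$. So w.h.p. there are $M$ disjoint rectangles of one shape, on each of which a member of $\mathcal B$ has advantage at least $50D$.

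*The credit is large.* The rest of $[N]\times[t^*]$ splits into at most $3M+1\le4M$ rectangles. Indeed, at most $2M$ lie over the user intervals of the chosen rectangles, and at most $M+1$ lie over the remaining users.

Apply (R) to the challenger, comparing it with the members of $\mathcal B$ on the chosen rectangles and with $q_t$ on the others. This gives

$$\sum_{t\le t^*}(q_t-q'_t)\cdot\ell_t\ge M(50-9)D-4M\cdot9D=5MD .$$

By (C), the credit is at least $\frac54MD-D\ge MD=H$, as claimed.

Now suppose that requests are collected on a trial $t$. All earlier trials were closed and ended with credit below $H$. So fewer than $F$ actions are loud after $t-1$. By Lemma 10, fewer than $F$ actions have been nominated. By Lemma 11 and (3), there are at most $W/2+FP^2\le W$ requests. Hence there is no breakdown. ∎

### E.8 Proof of Lemma 13

Take $S=\{a\}$ and condition on shadow data satisfying (4). By (S1), the coins of $a$'s scouts remain independent, with their original probabilities. Let $t_a$ be the trial on which these scouts nominate $a$ in the shadow run, or $\infty$ if they never do. Define, in the shadow run,

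$$\Delta(t):=\sum_{s\le t,\ u_s\in I}\big(g_s(a)-2\lambda_0\big).$$

The main step is to show that for all $t$,

$$\mathbb P[t_a>t]\le\exp\Big(-\frac{(\Delta(t)-r/P)^+}{2r}\Big)+\varepsilon,\qquad\varepsilon:=P^2e^{-P}.\tag{6}$$

*Good starts.* For a scout with target $b$, a *good start* in a window is a ladder index of that window's signals whose height is at least $b$. If a running scout's coin shows heads at a good start, its capital stays positive and it succeeds by the end of the window, unless $a$ is nominated first.

Consider at most $k$ windows of scouts with rent $\lambda$ and target $b$, and suppose they partition a set $E$ of at most $s$ trials. By Lemma 7, (4) and the Cauchy–Schwarz inequality, the number of good starts in them is at least

$$\sigma\big(g(a;E)/2-\lambda|E|\big)-\sqrt{2\sigma Pks}-k(2P+b).\tag{7}$$

We will use $\sigma m=P^{17}\beta^2$, $\sigma\zeta=P^{14}\beta$ and $\lambda_1s_1=\zeta$.

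*Pieces.* Write $I$ as a disjoint union of at most $2h$ vertices. For each such vertex $v$, list the district's trials up to $t$ whose user is in $v$. For $0\le j\le J$, the *piece* $(j,v)$ consists of those whose position in the list lies in $(s_{j+1},s_j]$. There are at most $4h^2\le P^2/2500$ pieces.

If $j$ is live, the $j$-cells that meet the piece lie at or below $v$ and cut it into windows. This follows from Lemma 5 for $j<J$, and from the definition for $j=J$. There are at most $3P^{10}$ windows for $j=0$ and at most $3P/x_j$ for $j\ge1$. For $j=J$ this count uses $N\le1/x_J$.

From each piece $E$ we *select* a set of good starts of coarse or fine scouts, of size at least

$$\sigma\big(g(a;E)/2-\lambda_0|E|-7\zeta\big).\tag{8}$$

There are three cases.

1. *$g(a;E)\le8\zeta$.* Then (8) is negative and we select nothing. This covers every scale that is not live, because such a piece has $|E|\le\zeta$.

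2. *$g(a;E)>8\zeta$ and $j=0$.* Select all good starts of the coarse scouts in $E$. The two error terms in (7) total at most $\sqrt6P^{14}\beta+9P^{11}\beta\le3\sigma\zeta$, which gives (8).

3. *$g(a;E)>8\zeta$ and $j\ge1$.* Let $E''$ be the shortest suffix of $E$ with advantage at least $8\zeta$, and let $E':=E\setminus E''$. Then $g(a;E')\ge g(a;E)-9\zeta$. Select all good starts of the fine scouts of scale $j$ in $E'$. The rent term satisfies $\lambda_1|E'|\le\zeta$. Since $j$ is live, $1/x_j<P^3\beta$. So the error terms in (7) total at most $\sqrt6P^{19/2}\beta+6P^5\beta+3P^6\beta\le\sigma\zeta$, which gives (8).

*Verification.* In case 3, heads at a selected start ensures that, before $E''$ begins, either $a$ is nominated or the verifier $(j,v)$ is licensed. The set $E''$ is a single window of this verifier. By (7), the number of its good starts there is at least

$$3\sigma\zeta-\sqrt2P^{9/2}\beta-2P-P\beta\ge\sigma\zeta .$$

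Its start probability is $P/(\sigma\zeta)$, so they all show tails with probability at most $e^{-P}$. Thus, outside an event of probability at most $\varepsilon$, heads at any selected start in any piece implies $t_a\le t$.

Summing (8) over the pieces gives at least $\sigma(\Delta(t)-r/P)/2$ selected starts. Their coins are independent, and each shows heads with probability $1/(\sigma r)$. This proves (6).

*Integration.* Let $t_c$ be the last closed trial of the shadow run. Put

$$\nu:=\min\{t_a,t_c\},\qquad\Delta^*:=\max_{0\le t\le t_c}\Delta(t),\qquad\xi:=r/P+1 .$$

For $0\le z<\Delta^*$, let $t_z$ be the first trial with $\Delta(t_z)>z$. Then $\Delta(t_z-1)>z-1$, and $\Delta(\nu)>z$ implies $t_a>t_z-1$. By (6),

$$\mathbb E\,\Delta(\nu)\le\int_0^{\Delta^*}\!\big(e^{-(z-\xi)^+/(2r)}+\varepsilon\big)\,dz\le\xi+2r\big(1-e^{-(\Delta^*-\xi)^+/(2r)}\big)+T\varepsilon .$$

Applying (6) at a trial that attains $\Delta^*$ bounds the last bracket by $\mathbb P[t_a\le t_c]+\varepsilon$.

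Now average over the shadow data. If the real run has no breakdown, (S3) shows that $\nu=\nu_a$, that the real and shadow advantages agree up to $\nu$, and that $a$ is nominated exactly when $t_a\le t_c$. In that case $g(a;I\times[\nu_a])\le\Delta(\nu)+2\lambda_0n_I$. By Lemma 12, breakdowns, failures of (4) and the terms in $\varepsilon$ together contribute at most 1. ∎

### E.9 Proof of Lemma 14

Compare Learner's expected loss on a trial with $q_t\cdot\ell_t$. On a closed trial, the challenger lowers it by $\frac14(q_t-q'_t)\cdot\ell_t$, which is the expected increase of the credit. A request for action $a$ lowers it by $\sigma g_t(a)/2$, which by (2) is at least the expected signal. By Lemma 9, the expected regret on the district is therefore at most

$$\mathbb E\sum_tg_t\big(y(u_t)\big)-\mathbb E[\text{final credit}]+LKn/r.\tag{9}$$

Let $O$ be the indicator that the district opens. By Lemma 12, w.h.p. it opens only with credit at least $H$. If it never opens, (R) and (C) show that the final credit is at least $-\frac94D-D$. So w.h.p.

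$$\text{final credit}\ge HO-4D .$$

Consider a segment $I$ with action $a$. If $a$ is inherited, it is available on all trials of $I$. Otherwise Lemma 13 bounds its advantage up to $\nu_a$, and it is available on the later trials of $I$, which form a rectangle.

By Lemma 6, w.h.p. each of these rectangles contributes at most $8D$ plus $\eta$ times the sum of $k_t$ over its trials. The rectangles are disjoint, and over the whole district

$$\eta\sum_tk_t\le D+\eta Km\,O=D+HO .$$

Substitute these bounds in (9). The terms $HO$ cancel, and $2\lambda_0\sum_In_I=2^{11}Kn/r$. What remains, including the failure events, is at most $2r\pi_I+r/P+13D+3\le2r\pi_I+2r/P$ per segment. ∎

### E.10 Proof of Theorem 8

Fix the order of the users, and suppose that $y$ has $\Gamma$ segments. Average Lemma 14 over the inherited actions and sum over the districts. The first terms total $(L+2^{11})KT/r$. The pairs of a district and a segment $I$ meeting its vertex are of two kinds.

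*The vertex is contained in $I$.* Each district belongs to at most one such pair, which contributes at most $3r$. The total is at most $3r(1+2T/m)=3r+6KT/r$.

*The vertex is not contained in $I$.* Then it is an internal vertex that contains an endpoint of $I$. For a given $I$, these districts lie on two root-to-leaf paths, and there are at most $2h$ of them. On each path, at most one of them nominates the action of $I$ without inheriting it. So their values $\pi_I$ sum to at most 2, and they contribute at most $4r+4hr/P\le5r$.

The regret for this order is thus at most $5r\Gamma+3r+(L+2054)KT/r$. By Lemma 4 and $\Psi(y)\ge1$, we have $\mathbb E[5\Gamma+3]\le18\Psi(y)$.

It remains to bound $L$. Suppose that scale $j\ge2$ is live. Then $x_{j-1}>1/N$ because $j\le J$, and $x_{j-1}>\zeta/m\ge1/T$ because $r\le T$ and $P^3\le K$. Hence

$$P^{9\cdot2^{j-2}}<\min\{N,T\}.$$

Since $K<P^{304}$, this gives $2^{j-2}<34\log_K\min\{N,T\}$. Therefore $L\le\Lambda+9$, and the theorem follows. ∎
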